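\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\softplus}{softplus}

\title{Exact Confinement Levels, Traps and Escape Rates for Conic Classification Heads
under Softmax Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a conic classification head, Gerek showed that the sign of an asymptotic margin $M$
decides whether the softmax loss of a class is coercive and whether its infimum is zero.
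Which features are confined when $M\ge0$? At zero margin we find the exact level at which
the sublevel sets of the loss become unbounded, for every dimension $d$ and every number
of classes $K$. It is given by a maximum entropy formula, and it can be approached along
parabolas but not always along half-lines. At positive margin, gradient descent on the
feature can still be trapped at a local minimum. For $d\ge2$, $K\ge3$ and positive
apertures, the sign of a second-order cone program decides exactly whether some choice of
apices and offsets creates such a trap. When $d\ge K$ and $M>0$, almost every starting
point gives a trajectory that either converges or has norm asymptotic to $(\log n)/M$ and
loss of order $1/n$. This fails for $d=K-1$, where an open set of features can escape at
the rate $n^{1/3}$ with a positive limiting loss.
\end{abstract}

\section{Introduction}

A loss that is not coercive may still hold many features in a bounded set. Which ones does
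it hold, and how do the others leave? For a unit vector $u$, put
$S(z)=(\|z\|^2+1)^{1/2}-\ip uz$. A conic head with three classes can have the loss
$\log(1+e^{S-30}+e^{10-S})$. Along every half-line this loss eventually exceeds $10$. Yet
it is smaller than $10^{-4}$ on the whole paraboloid $S=20$. Behaviour along rays therefore
does not tell which sublevel sets are bounded.

Scores that add a linear form to a norm were used for separation by Gasimov and \"Ozt\"urk
\cite{gasimov} and for scalarization by Kasimbeyli \cite{kasimbeyli}. Cevikalp \emph{et
al.} \cite{cevikalp} placed them at the end of a deep network, where their bounded
acceptance regions serve open set recognition. Gerek \cite{gerek} asked whether softmax
cross-entropy confines the features under such a head. His shifted score of class $k$ is
\begin{equation}\label{eq:head}
h_k(z)=\ip{w_k}{z-a_k}+\alpha_k\nu_k(z)-\rho_k,\qquad
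\nu_k(z)=\bigl(\|z-a_k\|^2+\varepsilon^2\bigr)^{1/2},
\end{equation}
with axis $w_k$, apex $a_k$, aperture $\alpha_k\ge0$, offset $\rho_k$ and smoothing
$\varepsilon>0$. The loss and the asymptotic margin of a class $y$ are
\[
\ell(z)=\log\Bigl(1+\sum_{j\ne y}e^{h_y(z)-h_j(z)}\Bigr),\qquad
M=\max_{\|u\|=1}\ \min_{j\ne y}\bigl(\ip{w_j-w_y}u+\alpha_j-\alpha_y\bigr).
\]
His main theorem \cite[Theorem 4.1]{gerek} states that $\ell$ is coercive if and only if
$M<0$, and that $\inf\ell=0$ if and only if $M>0$. For $M=0$ it gives a positive lower
bound on the loss and an upper bound along one ray. For $M>0$ it shows that the loss
eventually decreases to zero along suitable rays. We strengthen the theorem in both of
these cases.

\subsection{Main results}

Call $\Lambda=\liminf_{\|z\|\to\infty}\ell(z)$ the \emph{confinement level}. The set
$\{\ell\le c\}$ is bounded for $c<\Lambda$ and unbounded for $c>\Lambda$.
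Theorem~\ref{thm:level} evaluates $\Lambda$ for every head \eqref{eq:head}. At zero margin
it replaces the two bounds of \cite{gerek} by an equality. The formula distinguishes the
\emph{rigid} directions, which are the sharp local maxima of the directional margin on the
sphere. Corollary~\ref{cor:cell} deduces a test for the boundedness of a decision cell at
zero margin.

Theorem~\ref{thm:escape} follows gradient descent on the feature, with no assumption on the
initial loss or on the genericity of the head. Outside a null set of starting points, a
trajectory that escapes to infinity either attains the global margin $M$ or converges in
direction to a rigid direction. Conversely, every rigid direction of positive margin
attracts an open set. There are no rigid directions when $d\ge K$, so a positive $M$ then
gives the exact escape rate $(\log n)/M$. The condition $d\ge K$ is sharp.

A positive margin does not force escape. Theorem~\ref{thm:trap} introduces a second
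quantity $G$, which also depends only on the axes and apertures. For positive apertures and
$G\ge0$, every trajectory escapes with margin $M$, whatever the apices and offsets. If
$G<0$, $d\ge2$ and $K\ge3$, some apices and offsets create an attracting local minimum,
and its loss can be prescribed.

\subsection{Related work and notation}

Apart from \cite{gerek}, three bodies of work are close to ours. The first studies losses at
infinity. Dud\'ik, Schapire and Telgarsky \cite{astral} develop this subject for convex
functions, where minimizing sequences may already need several scales of growth. Gerek
\cite{gerekloss} expands the loss of an affine layer exactly along rays. The loss considered
here is not convex in general, and its parabolas come from the curvature of the norm.

The second concerns implicit bias. Gradient descent finds the maximum margin of a linear
model \cite{soudry}. For homogeneous \cite{lyu,ji} and nearly homogeneous \cite{cai}
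models, once the loss is small enough, its limit directions satisfy the
Karush--Kuhn--Tucker conditions. Such directions need not be even locally optimal
\cite{vardi}. Chizat and Bach \cite{chizat} obtain global optimality for infinitely wide
two-layer networks under convergence assumptions. Part (a) of Theorem~\ref{thm:escape} is
preparatory and adapts the smoothed margin argument of \cite{lyu,cai}. Parts (b) and (c)
are the new statements. The proof of (b) compares growth rates, in the spirit of
\cite{chizat}, and ends with an invariant cone argument of a kind standard in hyperbolic
dynamics \cite{katok}. The saddle avoidance theorem of Lee \emph{et al.} \cite{lee} concerns
finite limit points, and we use it only for those.

The third is hidden convexity on the sphere. Wang and Xia \cite{wang} show that a cone
relaxation of the maximin dispersion problem is tight when a system of homogeneous linear
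inequalities has a nonzero solution. Failure of rigidity is a local version of their
condition, and our dimension count is the same as theirs.

Features lie in $\R^d$, there are $K\ge2$ classes, the label $y$ is fixed, and $J$ is the
set of the other classes. We write $\hat z=z/\|z\|$, and $P_u=I-uu^\T$ for a unit vector
$u$. The probability simplex over $J$ is $\Delta$, the entropy is
$H(\pi)=-\sum_j\pi_j\log\pi_j$, and a subscript $\pi$ denotes an average, as in
$\alpha_\pi=\sum_{j\in J}\pi_j\alpha_j$. Also $\softplus(x)=\log(1+e^x)$, and $\asymp$
means equality up to positive constant factors. Sections~\ref{sec:setting}
and~\ref{sec:geometry} describe the head far from the origin, Section~\ref{sec:confine}
contains the three theorems, and Section~\ref{sec:examples} gives examples. The longest
argument is in Appendix~\ref{app}.

\section{Setting and far-field expansion}
\label{sec:setting}

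For $j\in J$, put $b_j=w_j-w_y$, $\beta_j=\alpha_j-\alpha_y$ and
$\kappa_j=\ip{w_y}{a_y}-\ip{w_j}{a_j}+\rho_y-\rho_j$. The score gaps are
\[
q_j(z)=h_j(z)-h_y(z)=\ip{b_j}z+\kappa_j+\alpha_j\nu_j(z)-\alpha_y\nu_y(z),
\]
and the offsets can give the constants $\kappa_j$ any values. In a unit direction $u$, the
gap $q_j$ has slope and intercept
\[
f_j(u)=\ip{b_j}u+\beta_j,\qquad e_j(u)=\kappa_j-\ip{\alpha_ja_j-\alpha_ya_y}u .
\]
The directional margin is $m(u)=\min_jf_j(u)$, so $M=\max_{\|u\|=1}m(u)$.

We work with the soft minimum $\psi=-\log\sum_je^{-q_j}$ and its weights
$\pi_j(z)=e^{\psi(z)-q_j(z)}$. Then $\ell=\softplus(-\psi)$, $\psi\le q_j$, and
\begin{equation}\label{eq:psi}
\nabla\psi=\sum_j\pi_j\nabla q_j,\qquad
\nabla^2\psi=\sum_j\pi_j\nabla^2q_j-\Cov_\pi(\nabla q_j),\qquad
\sum_j\pi_j(q_j-\psi)=H(\pi).
\end{equation}
The vector $\omega_k=\nabla\nu_k=(z-a_k)/\nu_k$ has norm less than one, and
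\begin{equation}\label{eq:nu}
\nabla^2\nu_k=\nu_k^{-1}(I-\omega_k\omega_k^\T),\qquad
\nu_k^{-1}=\varepsilon^{-1}(1-\|\omega_k\|^2)^{1/2}.
\end{equation}
Thus $\nabla\psi$ is bounded. Up to sign, each of $\nabla^2\psi$ and $\nabla^2\ell$ is a
covariance of the vectors $\nabla h_k$ plus a difference of two positive semidefinite
matrices of norm at most $\max_k\alpha_k/\varepsilon$. Both Hessians therefore have norm at
most
\[
L=\max_k(\|w_k\|+\alpha_k)^2+\max_k\alpha_k/\varepsilon .
\]
We fix a step size $\eta>0$ with $\eta L<1$. A \emph{trajectory} is a sequence
\begin{equation}\label{eq:gd}
z_{n+1}=z_n-\eta\nabla\ell(z_n)=z_n+\theta(z_n)\nabla\psi(z_n),\qquad
\theta=\eta/(1+e^\psi).
\end{equation}
It \emph{escapes} if $\|z_n\|\to\infty$.

\begin{lemma}[Far-field expansion]\label{lem:far}
As $r=\|z\|\to\infty$, uniformly in $\hat z$,
\begin{gather*}
q_j=rf_j(\hat z)+e_j(\hat z)+O(r^{-1}),\qquad
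\nabla q_j=b_j+\beta_j\hat z+O(r^{-1}),\\
\nabla^2q_j=\beta_jP_{\hat z}/r+O(r^{-2}),\qquad
\psi=rm(\hat z)+O(1),\qquad \ip{\nabla\psi}z=\psi+O(1).
\end{gather*}
\end{lemma}

\begin{proof}
We have $\nu_k=r-\ip{a_k}{\hat z}+O(r^{-1})$ and $\omega_k=\hat z+O(r^{-1})$. With
\eqref{eq:nu}, this gives the first three formulas. The fourth follows from
$0\le\min_jq_j-\psi\le\log K$. The fifth follows from $\ip{\nabla q_j}z=q_j+O(1)$ and
\eqref{eq:psi}.
\end{proof}

\section{Geometry of the head at infinity}
\label{sec:geometry}

\subsection{Stationary and rigid directions}

For a unit vector $u$, let $A(u)=\{j:f_j(u)=m(u)\}$ be the set of active classes, and let
$\Delta(u)$ consist of the $\pi\in\Delta$ supported on $A(u)$. We call $u$
\emph{stationary}, with multiplier $\lambda\in\R$, if $b_\pi=\lambda u$ for some
$\pi\in\Delta(u)$. In that case $m(u)=\lambda+\beta_\pi$. We call $u$ \emph{rigid} if the
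cone
\[
C(u)=\{v\in u^\perp:\ \ip{b_j}v\ge0\text{ for all }j\in A(u)\}
\]
equals $\{0\}$. In words, every tangent displacement lowers $m$ to first order.

\begin{lemma}[Stationary and rigid directions]\label{lem:dir}
\leavevmode
\begin{enumerate}
\item[(a)] $M\le\|b_\pi\|+\beta_\pi$ for every $\pi\in\Delta$.
\item[(b)] Only finitely many stationary directions have $m(u)<M$, and all their
multipliers are negative.
\item[(c)] If $d\ge K$, no direction is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $m(u)\le\ip{b_\pi}u+\beta_\pi$. For (b), a multiplier $\lambda\ge0$
would give $m(u)=\|b_\pi\|+\beta_\pi\ge M$. Hence $\lambda<0$, and $u$ lies in the span of
$\{b_j\}_{j\in A}$, where $A=A(u)$. On this span the map $x\mapsto(\ip{b_j}x)_{j\in A}$ is
injective, and it sends $u$ into the line $\{(\gamma-\beta_j)_{j\in A}:\gamma\in\R\}$. Each
set $A$ thus accounts for at most two unit vectors. For (c), since $\dim u^\perp\ge K-1$,
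some nonzero $v\in u^\perp$ is orthogonal to $K-2$ of the $K-1$ vectors $b_j$. One of
$\pm v$ lies in $C(u)$.
\end{proof}

\subsection{The profile of a direction}

Near the ray through $u$, the function $\psi$ is described by the concave function
\[
\phi_u(\xi)=-\log\sum_{j\in A(u)}\exp\bigl(-e_j(u)-\ip{b_j}\xi\bigr),\qquad\xi\in\R^d .
\]
Let $\pi^u(\xi)\in\Delta(u)$ be the normalized terms of this sum, so that
$\nabla\phi_u(\xi)=b_{\pi^u(\xi)}$.

\begin{lemma}[Profile]\label{lem:profile}
Let $u$ be a unit vector and $\gamma=m(u)$.
\begin{enumerate}
\item[(a)] At $z=tu+\xi$, as $t\to\infty$ and uniformly over bounded $\xi\in u^\perp$, the
weights of the inactive classes are exponentially small in $t$, and
\[
\psi=\gamma t+\phi_u(\xi)+O(t^{-1}),\quad \pi=\pi^u(\xi)+O(t^{-1}),\quad
\nabla\psi=\gamma u+P_u\nabla\phi_u(\xi)+O(t^{-1}).
\]
\item[(b)] Suppose that $C(u)$ is a subspace, and let $W=u^\perp\cap C(u)^\perp$. Then
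$P_ub_j\in W$ for $j\in A(u)$, and $\phi_u|_W$ has a unique maximizer $x^*$. For every ball
in $W$ about $x^*$ there is $c\in(0,1/\eta)$ such that, on this ball,
\begin{equation}\label{eq:contract}
\|x+\theta P_u\nabla\phi_u(x)-x^*\|\le(1-c\theta)\|x-x^*\|\qquad(0\le\theta\le\eta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\|z\|=t+O(t^{-1})$ and $\hat z=u+O(t^{-1})$. Lemma~\ref{lem:far} gives
\begin{equation}\label{eq:tube}
q_j=tf_j(u)+\ip{b_j}\xi+e_j(u)+O(t^{-1}),\qquad \nabla q_j=f_j(u)u+P_ub_j+O(t^{-1}),
\end{equation}
and the claims follow.

(b) Since $C(u)=-C(u)$, this space is orthogonal to the active $b_j$, so $P_ub_j\in W$. For
$0\ne x\in W$, neither $x$ nor $-x$ lies in $C(u)$. The numbers $\ip{b_j}x$, $j\in A(u)$,
therefore take both signs. Hence $\phi_u|_W$ tends to $-\infty$ at infinity, and its Hessian
$-\Cov_{\pi^u}(P_ub_j)$ is negative definite on $W$. On a ball the eigenvalues lie in an
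interval $[-L,-c]$. Integrating the Hessian from $x^*$ to $x$ gives \eqref{eq:contract}.
\end{proof}

\section{Softmax cross-entropy and confinement}
\label{sec:confine}

\subsection{The confinement level}

When $M=0$, let $U=\{u:\|u\|=1,\ m(u)=0\}$, and for $u\in U$ put
\[
\Pi(u)=\begin{cases}
\{\pi\in\Delta(u):b_\pi=\lambda u\text{ for some }\lambda\in\R\}&\text{if $u$ is rigid},\\
\{\pi\in\Delta(u):b_\pi=\lambda u\text{ for some }\lambda\ge0\}&\text{otherwise}.
\end{cases}
\]
Part (a) of the next theorem is contained in \cite{gerek} and is included to make the
statement complete.

\begin{theorem}[Exact confinement level]\label{thm:level}
Let $d\ge1$ and $K\ge2$.
\begin{enumerate}
\item[(a)] If $M<0$ then $\Lambda=\infty$, and if $M>0$ then $\Lambda=0$.
\item[(b)] If $M=0$, every set $\Pi(u)$ is nonempty and
\begin{equation}\label{eq:level}
\Lambda=\softplus\Bigl(\min_{u\in U}\ \max_{\pi\in\Pi(u)}\bigl[H(\pi)-e_\pi(u)\bigr]\Bigr).
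\end{equation}
For every $c>\Lambda$ there are $u\in U$ and $v,x\in u^\perp$ with
$\ell(tu+\sqrt t\,v+x)<c$ for all large $t$.
\item[(c)] If $M=0$ and $d\ge K-1$, then for every $u\in U$ the set $\Pi(u)$ is the set of
minimizers of the convex function $\|b_\pi\|+\beta_\pi$ on $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The formula $\psi=rm(\hat z)+O(1)$ gives (a). For $M=0$ it shows that
$\Psi=\limsup_{\|z\|\to\infty}\psi(z)$ is finite, and $\Lambda=\softplus(-\Psi)$.

(b) For $u\in U$, let $T(u)=u^\perp$ if $u$ is rigid and $T(u)=\{\xi:\ip\xi u\le0\}$
otherwise. Put $V(u)=\sup_{T(u)}\phi_u$. We first show that $\Psi=\max_UV$.

Take $z_n=r_nu_n$ with $\|u_n\|=1$, $r_n\to\infty$, $\psi(z_n)\to\Psi$ and $u_n\to u$. Then
$u\in U$. The vectors $\xi_n=r_n(u_n-u)$ satisfy
\begin{equation}\label{eq:sphere}
\ip{\xi_n}u=-\tfrac12\|\xi_n\|\,\|u_n-u\|\le0 .
\end{equation}
For $j\in A(u)$ we have $f_j(u)=0$, so Lemma~\ref{lem:far} gives
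\begin{equation}\label{eq:gap}
q_j(z_n)=\ip{b_j}{z_n-\|z_n\|u}+e_j(u)+o(1).
\end{equation}
Dropping the inactive classes yields $\psi(z_n)\le\phi_u(\xi_n)+o(1)$. If $u$ is not rigid,
then $\xi_n\in T(u)$ and $\Psi\le V(u)$. Suppose that $u$ is rigid. Since $q_j\ge\psi$, the
numbers $\ip{b_j}{\xi_n}$, $j\in A(u)$, are bounded below. If $\|\xi_n\|\to\infty$ along a
subsequence, then by \eqref{eq:sphere} a limit point of $\xi_n/\|\xi_n\|$ is a unit vector
in $C(u)$, which is impossible. So $\xi_n$ is bounded, its limit points lie in $u^\perp$ by
\eqref{eq:sphere}, and again $\Psi\le V(u)$.

Conversely, let $u\in U$ and $\xi=x-su\in T(u)$, with $x\in u^\perp$ and $s\ge0$. If $s>0$,
then $u$ is not rigid, so in every case there is $v\in C(u)$ with $\|v\|^2=2s$. The curve
$z(t)=tu+\sqrt t\,v+x$ has limit direction $u$ and $\|z(t)\|=t+s+o(1)$. Thus
\[
z(t)-\|z(t)\|u=\xi+\sqrt t\,v+o(1).
\]
The expansion \eqref{eq:gap} applies along this curve. For $j\in A(u)$ we have
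$\ip{b_j}v\ge0$, so $q_j(z(t))\ge\ip{b_j}\xi+e_j(u)+o(1)$. The inactive gaps tend to
infinity. Therefore $\Psi\ge\liminf_{t\to\infty}\psi(z(t))\ge\phi_u(\xi)$. This proves
$\Psi=\max_UV$, together with the statement about curves.

The Gibbs variational formula reads
$\phi_u(\xi)=\min_{\pi\in\Delta(u)}[e_\pi(u)+\ip{b_\pi}\xi-H(\pi)]$. The bracket is
continuous, convex in $\pi$ and affine in $\xi$, and $\Delta(u)$ is compact. By the minimax
theorem \cite{sion},
\[
V(u)=\min_{\pi\in\Delta(u)}\Bigl[e_\pi(u)-H(\pi)+\sup_{\xi\in T(u)}\ip{b_\pi}\xi\Bigr].
\]
The supremum is zero for $\pi\in\Pi(u)$ and infinite otherwise. Since $V(u)\le\Psi<\infty$,
the set $\Pi(u)$ is nonempty, and \eqref{eq:level} follows.

(c) We first exclude a rigid $u\in U$ with a multiplier $\lambda<0$. Rigidity implies that
the active vectors $P_ub_j$ span $u^\perp$. As $b_\pi=\lambda u\ne0$, the active $b_j$ then
span $\R^d$. Since $|J|\le d$, all classes in $J$ are active and the $b_j$ form a basis.
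Choose $v$ with $\ip{b_j}v=1$ for all $j$. Then $\ip uv=1/\lambda<0$, so $u+sv$ is a unit
vector for some $s>0$. Its margin is $s>M$, a contradiction.

Hence every $\pi\in\Pi(u)$ has $\lambda\ge0$ and $\|b_\pi\|+\beta_\pi=m(u)=0$, which is the
minimum by Lemma~\ref{lem:dir}(a). Conversely, if $\|b_\pi\|+\beta_\pi=0$, then equality
holds throughout $0\le f_\pi(u)\le\|b_\pi\|+\beta_\pi$. This gives $\pi\in\Delta(u)$ and
$b_\pi=\|b_\pi\|u$.
\end{proof}

The decision cell of $y$ is $\{z:\min_jq_j(z)\ge0\}$. Its boundedness was decided for
$M\ne0$ in \cite[Proposition 3.4]{gerek}.

\begin{corollary}[Cells at zero margin]\label{cor:cell}
If $M=0$, then
\[
\limsup_{\|z\|\to\infty}\ \min_jq_j(z)=\sup_{u\in U}\ \min_{\pi\in\Pi(u)}e_\pi(u).
\]
The cell is bounded if this number is negative and unbounded if it is positive.
\end{corollary}

\begin{proof}
Multiplying all scores by $s>0$ preserves $U$ and $\Pi(u)$ and multiplies $q_j$ and $e_j$ by
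$s$. The value of $\Psi$ for the scaled head is within $\log K$ of $s$ times the left side.
By \eqref{eq:level}, it is also within $\log K$ of $s$ times the right side. Let
$s\to\infty$.
\end{proof}

\subsection{Escape under gradient descent}

Above the confinement level, a feature has room to escape. The next theorem describes how
it can do so.

\begin{theorem}[Escaping features]\label{thm:escape}
Consider the iteration \eqref{eq:gd}.
\begin{enumerate}
\item[(a)] Every trajectory converges to a critical point or escapes, and it converges if
$\ell(z_0)\le\Lambda$. On an escaping trajectory, $m(\hat z_n)$ tends to a limit
$\gamma\in[0,M]$, and every limit point of $\hat z_n$ is stationary. If $\gamma=0$, the loss
has a positive limit. If $\gamma>0$, then
\[
\ell(z_n)\asymp1/n,\qquad \|z_n\|/\log n\to1/\gamma .
\]
\item[(b)] For all $z_0$ outside a set of Lebesgue measure zero, if the trajectory escapes,
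then either $\gamma=M$ or $\hat z_n$ converges to a rigid direction. For $d\ge K$, only the
first alternative occurs.
\item[(c)] Let $u$ be rigid. If $m(u)>0$, all trajectories from some nonempty open set escape
with $\hat z_n\to u$. If $m(u)=0$, $d\ge2$ and $\alpha_y>0$, the same holds for a suitable
choice of apices and offsets, with $\|z_n\|\asymp n^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app}.

(a) Write $\psi_n$, $\theta_n$, $g_n$ for the values of $\psi$, $\theta$, $\nabla\psi$ at
$z_n$, and let $s_n=\theta_n\|g_n\|$ be the length of the step. The Hessian bounds give
\begin{equation}\label{eq:descent}
\ell(z_n)-\ell(z_{n+1})\ge\frac{s_n^2}{2\eta},\qquad
\bigl|\psi_{n+1}-\psi_n-\theta_n\|g_n\|^2\bigr|\le\tfrac12Ls_n^2\le\tfrac12\theta_n\|g_n\|^2 .
\end{equation}
In particular $\sum s_n^2<\infty$ and $\psi_n$ is nondecreasing.

We use the following result of Absil, Mahony and Andrews \cite[Theorem 3.2]{absil}. Suppose
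that $\ell$ is real analytic, that
$\ell(z_n)-\ell(z_{n+1})\ge c\|\nabla\ell(z_n)\|\|z_{n+1}-z_n\|$ for a fixed $c>0$, and that
$\ell(z_{n+1})=\ell(z_n)$ implies $z_{n+1}=z_n$. Then $z_n$ converges or $\|z_n\|\to\infty$.
These hypotheses hold by \eqref{eq:descent}, and a limit of \eqref{eq:gd} is a critical
point. On an escaping trajectory $z_0$ is not critical, so
$\Lambda\le\lim\ell(z_n)<\ell(z_0)$.

Now let the trajectory escape, and discard finitely many steps whenever needed. Put
$r_n=\|z_n\|$, $u_n=\hat z_n$, $\sigma_n=\theta_n/r_n$ and $g_n^\perp=P_{u_n}g_n$. Then
$\sigma_n\to0$, $\|u_{n+1}-u_n\|=O(\sigma_n)$ and
\begin{equation}\label{eq:radius}
\log(r_{n+1}/r_n)=\sigma_n\ip{g_n}{u_n}+O(\sigma_n^2\|g_n\|^2).
\end{equation}
We claim that $\psi_n/r_n$ has a limit $\gamma\ge0$ and that
\begin{equation}\label{eq:sums}
\sum_n\sigma_n=\infty,\qquad\sum_n\sigma_n\|g_n^\perp\|^2<\infty .
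\end{equation}
The first sum diverges by \eqref{eq:radius}. If $\psi_n$ is bounded, then $\gamma=0$, the
loss has a positive limit, and the second sum converges by \eqref{eq:descent}.

If $\psi_n\to\infty$, Lemma~\ref{lem:far} provides a constant $c_0$ such that
$\chi_n=\psi_n-c_0$ eventually satisfies $1\le\chi_n\le\ip{g_n}{z_n}$. By
\eqref{eq:descent} and $\psi_{n+1}-\psi_n=O(s_n)$,
\[
\log\frac{\chi_{n+1}}{\chi_n}\ge\frac{\theta_n\|g_n\|^2}{\chi_n}-O(s_n^2)
\ge\frac{\sigma_n\|g_n\|^2}{\ip{g_n}{u_n}}-O(s_n^2).
\]
Subtracting \eqref{eq:radius} gives
\[
\log\frac{\chi_{n+1}}{r_{n+1}}-\log\frac{\chi_n}{r_n}
\ge\frac{\sigma_n\|g_n^\perp\|^2}{\ip{g_n}{u_n}}-O(s_n^2).
\]
The errors are summable, and $\chi_n/r_n\le\ip{g_n}{u_n}\le\sup\|\nabla\psi\|$. Hence
$\chi_n/r_n$ has a positive limit $\gamma$, and \eqref{eq:sums} holds.

In both cases Lemma~\ref{lem:far} gives $m(u_n)\to\gamma$ and $\ip{g_n}{u_n}\to\gamma$. If
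$\gamma>0$, then $\|g_n\|\asymp1$, so $\psi_{n+1}-\psi_n\asymp e^{-\psi_n}$ and
$e^{\psi_{n+1}}-e^{\psi_n}\asymp1$. Thus $\psi_n=\log n+O(1)$, which gives both rates.

Suppose that a limit point $u$ of $u_n$ is not stationary. Then $\|P_ub_\pi\|$ is bounded
away from zero on $\Delta(u)$. When $u_n$ lies in a small ball $B$ about $u$, the weights
outside $A(u)$ are exponentially small in $r_n$. By Lemma~\ref{lem:far}, $\|g_n^\perp\|$ is
then bounded away from zero for large $n$. So \eqref{eq:sums} gives
$\sum_{n:\,u_n\in B}\sigma_n<\infty$, and the steps of $u_n$ that start in $B$ have finite
total length. After a late enough visit close to $u$, the sequence therefore never leaves
$B$. This contradicts $\sum\sigma_n=\infty$.

(c) Lemma~\ref{lem:profile}(b) applies with $W=u^\perp$. Consider the closed tube
\[
\Omega=\{tu+x:\ t\ge t_0,\ x\in u^\perp,\ \|x-x^*\|\le1\}.
\]
For large $t_0$, a step from $\Omega$ leads to a point whose transverse component is within
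$1-c\theta+O(\theta/t)\le1$ of $x^*$. If $\ip{\nabla\psi}u>0$ on $\Omega$, the tube is thus
invariant and contains no critical point. By (a), all its trajectories then escape, with
limit direction $u$. For $m(u)>0$ this inequality follows from Lemma~\ref{lem:profile}(a).

For $m(u)=0$, take $a_j=0$ for $j\in J$, take $a_y\in u^\perp$, and choose the offsets so
that all $\kappa_j=0$. Then $e_j(u)=0$, so $x^*$ does not depend on $a_y$. For $j\in A(u)$,
expanding $\ip{\omega_k}u=t/\nu_k$ on $\Omega$ gives
\[
\ip{\nabla q_j}u=\frac{\alpha_y(\|x-a_y\|^2+\varepsilon^2)-\alpha_j(\|x\|^2+\varepsilon^2)}{2t^2}
+O(t^{-4}).
\]
Choose $\|a_y\|$ so large that the numerators are positive for $\|x-x^*\|\le1$, and then
choose $t_0$ large. On $\Omega$ we get $\ip{\nabla\psi}u\asymp t^{-2}$ and $\theta\asymp1$.
Hence $t_n=\ip{z_n}u$ satisfies $t_{n+1}^3-t_n^3\asymp1$.
\end{proof}

Parts (b) and (c) combine into an exact criterion, valid also when $d<K$.

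\begin{corollary}[When escape attains the margin]
Fix the axes and apertures, with $d\ge2$ and $\alpha_y>0$. The starting points that escape
with $\gamma<M$ form a null set for every choice of apices and offsets if and only if no
rigid direction satisfies $0\le m(u)<M$.
\end{corollary}

\subsection{Traps}

A \emph{trap} is a critical point of $\ell$ with positive definite Hessian. It attracts a
neighbourhood under \eqref{eq:gd}, and it survives small changes of the head. Define
\[
G=\min_{\pi\in\Delta}\bigl(\|b_\pi\|-\alpha_\pi-\alpha_y\bigr).
\]
This is a second-order cone program. For $\alpha_y>0$, the condition $G\ge0$ says that the
open ball of radius $\alpha_y$ about $w_y$ misses the convex hull of the closed balls of
radius $\alpha_j$ about the other axes.

\begin{theorem}[Threshold for traps]\label{thm:trap}
Suppose that all apertures are positive.
\begin{enumerate}
\item[(a)] If $G\ge0$, then $M>0$. For all apices and offsets, $\ell$ has no critical point,
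and every trajectory escapes with $\gamma=M$.
\item[(b)] If $G<0$, $d\ge2$ and $K\ge3$, then for every $c>0$ there are apices and offsets
for which $\ell$ has a trap with loss $c$.
\item[(c)] Whatever the sign of $G$, if $d\ge K$ and
$M>3\max_j\alpha_j\|a_j-a_y\|/\varepsilon$, then the trajectory of almost every $z_0$
escapes with $\gamma=M$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\pi=\pi(z)$, we have
\begin{equation}\label{eq:grad}
\nabla\psi=b_\pi+\sum_j\pi_j\alpha_j\omega_j-\alpha_y\omega_y .
\end{equation}

(a) Since $\|\omega_k\|<1$, this gives $\|\nabla\psi\|>G\ge0$. By
Theorem~\ref{thm:escape}(a), every trajectory escapes and has a stationary limit direction,
at which $\gamma=\lambda+\beta_\pi\ge0$. Here
$|\lambda|=\|b_\pi\|\ge\alpha_\pi+\alpha_y>|\beta_\pi|$. Therefore $\lambda>0$ and
$\gamma>0$, and Lemma~\ref{lem:dir}(b) gives $\gamma=M$.

(b) Put $\iota(\pi)=\max\{0,\,2\max_j\pi_j\alpha_j-\alpha_\pi\}$. A closed planar polygon
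with given side lengths exists exactly when no side exceeds the sum of the others. As the
$v_j$ range over unit vectors, the sums $\sum_j\pi_j\alpha_jv_j$ therefore fill the shell
$\iota(\pi)\le\|x\|\le\alpha_\pi$.

Consider the two open subsets of the relative interior of $\Delta$ defined by
\begin{equation}\label{eq:two}
\|b_\pi\|<\alpha_\pi+\alpha_y\qquad\text{and by}\qquad\iota(\pi)<\|b_\pi\|+\alpha_y .
\end{equation}
The first is nonempty because $G<0$. The second contains the weights
$\pi_j\propto1/\alpha_j$, for which $\iota=0$ because $|J|\ge2$. They cover the relative
interior, since $\iota(\pi)\le\alpha_\pi$. By connectedness, some $\pi$ lies in both. For
this $\pi$, the shell meets the open ball of radius $\alpha_y$ about $-b_\pi$. So there are
unit vectors $v_j$ with $\|b_\pi+\sum_j\pi_j\alpha_jv_j\|<\alpha_y$.

For $s<1$ close to one, set
\[
\omega_j=sv_j,\qquad\omega_y=\alpha_y^{-1}\Bigl(b_\pi+\sum_j\pi_j\alpha_j\omega_j\Bigr),
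\qquad a_k=-\varepsilon\omega_k(1-\|\omega_k\|^2)^{-1/2}.
\]
Then $\nabla\nu_k(0)=\omega_k$ for every class $k$. Choose the offsets so that
$q_j(0)=\psi^*-\log\pi_j$, where $\softplus(-\psi^*)=c$. We obtain $\pi(0)=\pi$,
$\ell(0)=c$ and $\nabla\psi(0)=0$. By \eqref{eq:psi} and \eqref{eq:nu},
\[
\varepsilon\nabla^2\psi(0)\preceq
\bigl[\alpha_\pi(1-s^2)^{1/2}-\alpha_y(1-\|\omega_y\|^2)^{3/2}\bigr]I .
\]
As $s\to1$, the norm $\|\omega_y\|$ tends to a limit below one, so the bracket becomes
negative. At a critical point $\nabla^2\ell=-\nabla^2\psi/(1+e^\psi)$, so the origin is a
trap.

(c) Put $\delta_j=\|a_j-a_y\|/\varepsilon$ and $\Theta=\max_j\alpha_j\delta_j$. Everywhere we
have $\|\omega_j-\omega_y\|\le\delta_j$ and $\nu_j\le(1+\delta_j)\nu_y$. At a critical point,
\eqref{eq:grad} gives $\|b_\pi+\beta_\pi\omega_y\|\le\Theta$. Lemma~\ref{lem:dir}(a) then
yields $3\Theta<M\le|\beta_\pi|+\beta_\pi+\Theta$, so $\beta_\pi>\Theta$.

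The vector $\omega_y$ and the differences $\nabla q_i-\nabla q_j$ span a space of dimension
at most $K-1<d$. Let $v$ be a unit vector orthogonal to it. The covariance in \eqref{eq:psi}
vanishes on $v$, and $|\ip{\omega_j}v|\le\delta_j$. By \eqref{eq:nu},
$v^\T\nabla^2\nu_jv\ge(1-\delta_j)/\nu_y$; for $\delta_j>1$ this holds because the left side
is nonnegative. Hence
\[
v^\T\nabla^2\psi\,v\ge(\beta_\pi-\Theta)/\nu_y>0,
\]
and $\nabla^2\ell$ has a negative eigenvalue at every critical point. For a $C^2$ function
with Hessian norm at most $L$ and step size below $1/L$, the starting points from which
gradient descent converges to such a point form a null set \cite{lee}. Parts (a) and (b) of
Theorem~\ref{thm:escape} complete the proof.
\end{proof}

\begin{remark}[Two classes]
Let $d\ge2$ and $J=\{j\}$, with positive apertures. Some apices and offsets produce a trap
exactly when $\alpha_j-\alpha_y<\|b_j\|<\alpha_j+\alpha_y$. These inequalities are
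\eqref{eq:two}, so the construction above shows that they suffice. The second is necessary
by part (a). At a trap, $\alpha_j\nabla^2\nu_j\prec\alpha_y\nabla^2\nu_y$ and
$\alpha_y\omega_y=b_j+\alpha_j\omega_j$. Comparing the largest eigenvalues gives
$\alpha_j^2-\alpha_y^2<\|\alpha_j\omega_j\|^2-\|\alpha_y\omega_y\|^2
\le\|b_j\|(\alpha_j+\alpha_y)$, which is the first.
\end{remark}

\section{Illustrations}
\label{sec:examples}

\subsection{Half-lines can miss the level}

Let $d\ge2$ and $J=\{1,2\}$, put all apices at the origin, and fix a unit vector $u$ and
$c>0$. Take $(w_y,w_1,w_2)=(0,u,-u)$, $(\alpha_y,\alpha_1,\alpha_2)=(2,1,3)$ and
$(\kappa_1,\kappa_2)=(3c,-c)$. With $S(z)=(\|z\|^2+\varepsilon^2)^{1/2}-\ip uz$, the loss is
$\log(1+e^{S-3c}+e^{c-S})$. Here $M=0$, $U=\{u\}$ and $\Pi(u)=\{\pi_1\ge\pi_2\}$. Formula
\eqref{eq:level} gives $\Lambda=\log(1+2e^{-c})$, the value on the paraboloid $S=2c$.

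Along a half-line, $S$ tends to zero or to infinity, so the loss eventually exceeds $c$. The
cell $\{c\le S\le3c\}$ is unbounded and contains no half-line. For $d=1$ the same direction
is rigid, $\Pi(u)=\Delta$, and the level rises to $\log(1+e^{-3c}+e^c)$. Both cases in the
definition of $\Pi(u)$ are therefore needed.

\subsection{Escape below the margin}

Let $d=K-1\ge2$ and $w_y=0$, let the other axes be the standard basis, and take $\alpha_y=1$
and $\alpha_j=1+\beta$. Then $m(u)=\beta+\min_ju_j$ and $M=\beta+d^{-1/2}$. The direction
$-d^{-1/2}(1,\dots,1)$ is rigid, with margin $\beta-d^{-1/2}$. For $\beta>d^{-1/2}$, an open
set escapes with this smaller margin. For $\beta=d^{-1/2}$ and suitable apices and offsets,
an open set escapes at the rate $n^{1/3}$ with a positive limiting loss, although $M>0$. So
$d\ge K$ cannot be weakened in Theorem~\ref{thm:escape}(b).

The null set cannot be removed either. Take two classes with apices at the origin and
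$0<\|b_j\|<\beta_j$. A trajectory that starts far out on the ray through $-b_j$ stays on
that ray and escapes with $\gamma=\beta_j-\|b_j\|<M$.

\subsection{Equiangular axes}

Let $K\ge3$, let the axes be the vertices of a regular simplex inscribed in the unit sphere
and centred at the origin, and let all apertures equal $\tau>0$. Then
\[
M=\frac K{K-1},\qquad G=\frac K{K-1}-2\tau .
\]
The margin does not depend on $\tau$, but traps are possible exactly when $\tau>K/(2K-2)$.
More generally, heads with coercive scores have $\alpha_k>\|w_k\|$ for all $k$, and hence
$G<0$.

\section{Discussion and conclusion}

When the margin is not negative, its sign leaves confinement undecided. At zero margin the
level \eqref{eq:level} separates the bounded sublevel sets from the unbounded ones. At
positive margin, the sign of $G$ tells whether the apices and offsets can hold features at
a finite point. For $d\ge K$, the value of a positive $M$ gives the speed at which almost
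all escaping features leave.

The trained conic heads of \cite{gerek} have $d\ge K$ and positive margins, so this escape
law applies to each of them once the head is frozen. We have not tested whether their
learned apices create traps. Our results concern the Euclidean norm, a fixed head and an
unregularized feature. Other norms, and the joint training of head and backbone, remain to
be studied.

\appendix
\section{Proof of part (b) of Theorem~\ref{thm:escape}}
\label{app}

Consider an escaping trajectory with $\gamma<M$, in the notation of the proof of part (a),
and write $\pi_n=\pi(z_n)$. By Lemma~\ref{lem:dir}(b), the limit points of $u_n$ lie in a
finite set that depends only on the head. Since $\|u_{n+1}-u_n\|\to0$, the sequence $u_n$
converges to one of them, say $u$. Write $A=A(u)$ and $C=C(u)$. The weights outside $A$ are
exponentially small in $r_n$. Steps 1--3 place the trajectory in a tube about the ray
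through $u$. Step 4 shows that, if $C\ne\{0\}$, only a null set of starting points can
behave in this way. The assertion for $d\ge K$ then follows from Lemma~\ref{lem:dir}(c).

\paragraph{Step 1: components along $C$ are bounded above}
Lemma~\ref{lem:far} gives $b_{\pi_n}=(\gamma-\beta_{\pi_n})u_n+g_n^\perp+o(1)$. By
Lemma~\ref{lem:dir}(a),
\[
M\le\max\{\gamma,\,2\beta_{\pi_n}-\gamma\}+\|g_n^\perp\|+o(1).
\]
Put $\delta=(M-\gamma)/8$. For large $n$, the inequality $\|g_n^\perp\|\le\delta$ thus
implies $\beta_{\pi_n}\ge\gamma+3\delta$. Since $\beta_{\pi_n}$ is bounded, there is
$c_1>0$ such that
\[
\beta_{\pi_n}\ge\gamma+3\delta-c_1\|g_n^\perp\|^2\qquad\text{for all large }n .
\]
Let $v\in C$ be a unit vector and $\zeta_n=\ip{z_n}v$. Since $\ip{b_j}v\ge0$ for $j\in A$,
Lemma~\ref{lem:far} gives
$\zeta_{n+1}-\zeta_n\ge\sigma_n(\beta_{\pi_n}\zeta_n-c_2)$, with $c_2>0$ independent of $v$.
Put $Y=c_2/\delta$. Using $\sigma_n\to0$, \eqref{eq:radius} and \eqref{eq:sums}, choose
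$n_0$, independent of $v$, such that $c_1\sum_{n\ge n_0}\sigma_n\|g_n^\perp\|^2\le\log2$ and,
for $n\ge n_0$,
\[
\log\frac{r_{n+1}}{r_n}\le\sigma_n\Bigl(\gamma+\frac\delta2\Bigr),\qquad
\zeta_n\ge Y\ \Longrightarrow\
\log\frac{\zeta_{n+1}}{\zeta_n}\ge\sigma_n\bigl(\gamma+\delta-c_1\|g_n^\perp\|^2\bigr).
\]
Suppose that $\zeta_n\ge2Y$ for some $n\ge n_0$. By induction, all later values are at least
$Y$. Since $\sum\sigma_n=\infty$, we get $\zeta_n/r_n\to\infty$, although $\zeta_n\le r_n$.
Hence $\ip{z_n}v<2Y$ for all $n\ge n_0$ and all unit vectors $v\in C$.

\paragraph{Step 2: the transverse component $\xi_n=P_uz_n$ is bounded}
Consider the unit vectors $x\in u^\perp$ with $\ip xv\le\frac12$ for all unit $v\in C$. They
form a compact set disjoint from $C$, so $\min_{j\in A}\ip{b_j}x\le-c_3$ on this set for some
$c_3>0$. By Step 1,
\[
\min_{j\in A}\ip{b_j}{\xi_n}\le-c_3\|\xi_n\|\qquad
\text{whenever }n\ge n_0\text{ and }\|\xi_n\|\ge4Y .
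\]
Since $u_n\to u$, we have $z_n-r_nu=\xi_n+o(\|\xi_n\|)$. For $j\in A$, Lemma~\ref{lem:far}
therefore gives
\[
q_j(z_n)=\gamma r_n+\ip{b_j}{\xi_n}+o(\|\xi_n\|)+O(1).
\]
By \eqref{eq:psi}, $\sum_{j\in A}\pi_j(q_j-\min_{i\in A}q_i)\le\log K$. The inactive weights
tend to zero, and $\ip{u_n}{\xi_n}=o(\|\xi_n\|)$. Together these facts give
\[
\ip{g_n}{\xi_n}\le\min_{j\in A}\ip{b_j}{\xi_n}+o(\|\xi_n\|)+O(1).
\]
Now $\|\xi_{n+1}\|^2\le\|\xi_n\|^2+\theta_n(2\ip{g_n}{\xi_n}+\eta\|g_n\|^2)$. So
$\|\xi_{n+1}\|\le\|\xi_n\|$ whenever $n$ and $\|\xi_n\|$ both exceed fixed constants. The
steps have bounded length, so $\xi_n$ is bounded.

\paragraph{Step 3: convergence of the profile}
Lemma~\ref{lem:profile}(a) now applies, and the active weights are bounded away from zero.
If some $v\in C$ had $\ip{b_j}v>0$ for an active $j$, then $\ip{g_n}v$ would eventually
exceed a positive constant. Since $\sum\theta_n=\infty$, this would contradict Step 2. Hence
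$C$ is the subspace orthogonal to $u$ and to the active $b_j$.

Let $W$ and $x^*$ be as in Lemma~\ref{lem:profile}(b), and let $x_n$ be the projection of
$z_n$ onto $W$. We have $\nabla\phi_u(\xi_n)=\nabla\phi_u(x_n)$, so \eqref{eq:contract} gives
\[
\|x_{n+1}-x^*\|\le(1-c\theta_n)\|x_n-x^*\|+o(\theta_n).
\]
Thus $x_n\to x^*$. The weights $\pi^*=\pi^u(x^*)$ satisfy $P_ub_{\pi^*}=0$, that is,
$b_{\pi^*}=\lambda u$. Lemma~\ref{lem:dir}(b) gives $\lambda<0$, so
$\beta_{\pi^*}=\gamma-\lambda>0$. We write $\beta_{\pi^*}=4\mu$.

\paragraph{Step 4: the tube retains only a null set}
Suppose that $C\ne\{0\}$. Choose $\delta_0>0$ such that $\beta_{\pi^u(x)}\ge3\mu$ for
$\|x-x^*\|\le\delta_0$. For a positive integer $R$, consider the convex set
\[
\Omega_R=\{tu+v+x:\ t\ge t_R,\ v\in C,\ \|v\|\le R,\ x\in W,\ \|x-x^*\|\le\delta_0\},
\]
where $t_R$ is large and depends only on the head, $\eta$, $u$ and $R$. Let $Z_R$ be the
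Borel set of points whose trajectories stay in $\Omega_R$ and escape. By Steps 2 and 3, our
trajectory enters some $Z_R$. The map $z\mapsto z-\eta\nabla\ell(z)$ is a bijection with
Lipschitz inverse, because $\eta L<1$, so preimages of null sets are null. There are finitely
many choices of $u$ and countably many of $R$ and of the entry time. It therefore suffices
to show that $Z_R$ is null.

We have $-\eta\nabla^2\ell=\theta N$, where
\[
N=\sum_j\pi_j\nabla^2q_j-\Cov_\pi(\nabla q_j)-\frac{e^\psi}{1+e^\psi}\nabla\psi\nabla\psi^\T .
\]
On $\Omega_R$, the first term equals $\beta_{\pi^u(x)}P_u/t+O(t^{-2})$. Let $v\in C$. By
\eqref{eq:tube}, $\ip{\nabla q_j}v=O(\|v\|/t)$ for $j\in A$, and the inactive weights are
exponentially small. Hence, for $t_R$ large,
\begin{equation}\label{eq:N1}
v^\T Nv\ge2\mu\|v\|^2/t,\qquad\|Nv\|\le c_4\mu\|v\|/t\qquad(v\in C),
\end{equation}
with a constant $c_4>0$ that remains valid when $t_R$ is increased.

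Next let $p\in C^\perp=\R u\oplus W$, with component $p_W$ in $W$. For $i,j\in A$,
\eqref{eq:tube} gives $\ip{\nabla q_i-\nabla q_j}p=\ip{b_i-b_j}{p_W}+O(\|p\|/t)$. The active
weights are bounded away from zero, and the active numbers $\ip{b_j}{p_W}$ take both signs
unless $p_W=0$. So the variance of $\ip{\nabla q_j}p$ is at least
$c_5\|p_W\|^2-O(\|p\|^2/t^2)$ for some $c_5>0$. The first term of $N$ contributes
$O(\|p_W\|^2/t+\|p\|^2/t^2)$, and the last is negative semidefinite. For $t_R$ large, we get
\begin{equation}\label{eq:N2}
p^\T Np\le\mu\|p\|^2/t\qquad(p\in C^\perp).
\end{equation}

Let $z_n$ and $z_n'$ be two trajectories that start in $Z_R$, and put $D_n=z_n'-z_n$. Then
$D_{n+1}=(I+B)D_n$, where $B$ is the average of $\theta N$ over the segment
$[z_n,z_n']\subset\Omega_R$. The matrix $B$ is symmetric and $\|B\|<1$. Let $k_n$ be the
average of $\mu\theta/t$ over the same segment. By \eqref{eq:N1} and \eqref{eq:N2}, the
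blocks of $B$ with respect to $C\oplus C^\perp$ satisfy
\[
B_{11}\succeq2k_nI,\qquad-I\preceq B_{22}\preceq k_nI,\qquad\|B_{21}\|\le c_4k_n .
\]
Define $Q(v+p)=\|v\|^2-\|p\|^2$ for $v\in C$ and $p\in C^\perp$, and write $D_n=v+p$. The
mixed terms of first order in $B$ cancel by symmetry, so
\begin{align*}
Q(D_{n+1})-Q(D_n)&\ge2v^\T B_{11}v-2p^\T B_{22}p-\|B_{21}v+B_{22}p\|^2\\
&\ge2v^\T B_{11}v-2\|B_{21}v\|^2-2p^\T(B_{22}+B_{22}^2)p\\
&\ge(4k_n-2c_4^2k_n^2)\|v\|^2-2(k_n+k_n^2)\|p\|^2\ \ge\ 3k_nQ(D_n).
\end{align*}
The last step holds for $t_R$ large, since $k_n\le\mu\eta/t_R$.

It remains to see that $\sum k_n=\infty$. On $\Omega_R$ we have $\psi=\gamma t+O(1)$. If
$\gamma=0$, then $\theta\asymp1$ and $t=O(n)$ on the segment, so $1/k_n=O(n)$. If $\gamma>0$,
part (a) gives $\gamma t=\log n+O(1)$ at both endpoints, and hence on the whole segment. Then
$k_n\asymp1/(n\log n)$. The sum diverges in both cases.

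If $0\ne D_0\in C$, then $Q(D_0)>0$, and so $Q(D_n)\to\infty$. This contradicts
$Q(D_n)\le4R^2$. Thus $Z_R$ meets each line parallel to a fixed nonzero vector of $C$ in at
most one point. By Fubini's theorem, $Z_R$ is null. \qed

\end{document}
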